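# Sharp smoothness thresholds for the value function approach to bilevel programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the value function approach to bilevel programming, the Lagrange multipliers of the lower level problem stand in for the derivative of its value function. We determine how much smoothness justifies this. The lower level problem has $n$ parameters, $m$ variables and $c$ equality constraints. It may be nonconvex, but it has bounded level sets and satisfies the Mangasarian–Fromovitz condition. If its constraints are $C^k$ with $k\ge m-c-1$, then the envelope formula holds almost everywhere along every absolutely continuous path, for all solutions and multipliers at once. No definability or genericity is assumed. For every smaller $k\ge1$ the statement is false. We also show that such problems with $C^k$ data produce every Lipschitz function on the unit cube as a value function if and only if $m-c\ge kn+2$. For $k\ge m-c-1$, the leader's objective is constant along absolutely continuous paths of Kuhn–Tucker points in the sense of Ye and Zhu. In contrast, for every finite $k$, any response map on the cube with compact graph can be reproduced, using extra variables, by a partially calm $C^k$ problem in which every feasible point is a Kuhn–Tucker point. For $C^\infty$ data and a constraint qualification at each level, the envelope formula extends to any number of levels.

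KEY WORDS: Bilevel programming problems, value function, envelope theorem, partial calmness, Sard's theorem.

Mathematics Subject Classification 2020: Primary: 90C31; Secondary: 49J52, 90C46, 58K05.

## 1. INTRODUCTION

Consider a game in which a *leader* first chooses $x$ in an open set $X\subset R^n$ and a *follower* then solves

$$(P_x)\qquad \min_{y\in R^m} f(x,y)\quad\text{s.t.}\quad h(x,y)=0,\quad g(x,y)\le 0 .$$

Let $\Gamma(x)$, $S(x)$ and $V(x)$ be the feasible set, solution set and optimal value of $(P_x)$. The leader's problem is

$$\text{BLPP}\qquad \min F(x,y)\quad\text{s.t.}\quad x\in X,\quad y\in S(x).$$

The maps $F,f:R^{n+m}\to R$, $h:R^{n+m}\to R^c$ and $g:R^{n+m}\to R^d$ are at least $C^1$. Throughout, $n,m,k$ are positive integers. We call the lower level problem *regular* if the following two conditions hold.

**(R1)** $\Gamma(x)\neq\emptyset$ for $x\in X$, and $\{(x,y):x\in K,\ y\in\Gamma(x),\ f(x,y)\le a\}$ is bounded for every compact $K\subset X$ and every $a\in R$.

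**(R2)** The Mangasarian–Fromovitz condition holds at each $y\in S(x)$, $x\in X$. That is, $\nabla_yh$ has rank $c$, and some $w$ satisfies $\nabla_yh\,w=0$ and $\langle\nabla_yg_i,w\rangle<0$ for all active $i$.

Put $L=f+\langle\nu,h\rangle+\langle\pi,g\rangle$ and

$$G(x,y)=\{\nabla_xL(x,y,\nu,\pi):\ \nabla_yL=0,\ \pi\ge0,\ \langle\pi,g\rangle=0\},\qquad G(x)=\operatorname{co}\bigcup_{y\in S(x)}G(x,y).$$

Gauvin and Dubeau [10] proved that the value function of a regular problem is locally Lipschitz and that its Clarke generalized gradient satisfies

$$\partial V(x)\subset G(x).\tag{1}$$

The value function approach of Outrata [17] and of Ye and Zhu [23] replaces $y\in S(x)$ by $y\in\Gamma(x)$ and $f(x,y)\le V(x)$. BLPP is *partially calm* at a local solution if, for some $\mu>0$, that point locally minimizes $F+\mu(f-V)$ subject to $y\in\Gamma(x)$. Ye and Zhu combined this notion with (1) to show that such a solution satisfies

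$$0=\nabla F+\nabla h^{T}s+\nabla g^{T}r+\mu\big(\nabla f-(\xi,0)\big),\qquad r\ge0,\quad\langle r,g\rangle=0,\tag{2}$$

for some $s$, $r$, $\mu>0$ and $\xi\in G(x)$. A feasible point of BLPP satisfying (2) will be called a *Kuhn–Tucker point*.

Much later work asks when partial calmness holds (e.g. [13], [14]). We examine the other ingredient of (2), the use of $G$ as the derivative of $V$. Inclusion (1) is only an upper estimate, and where equality is needed in [23, Proposition 3.2] it is assumed. This raises two questions. Do the multipliers really measure the change in the follower's value? Does a value function have any property beyond Lipschitz continuity?

Answers are known under additional structure. Equality holds in (1) under the linear independence condition [10]. That condition holds for almost every right-hand side perturbation of a sufficiently smooth problem [20], but it cannot in general be arranged for every $x$ (see [11]). The envelope theorems of Milgrom and Segal [15] cover fixed feasible sets and saddle point problems. For definable data, Pauwels [18] and Bolte, Pauwels and Traoré [5] showed that formulas of this kind give *conservative fields* in the sense of [4], that is, they obey the chain rule along all absolutely continuous paths. A nonsmooth counterexample without definability is given in [18]. As to the second question, Yomdin [25] studied which functions are maxima of smooth families. Bolte, Le, Pauwels and Vaiter [3] showed that smooth bilevel problems with no constraint qualification can encode general lower semicontinuous minimization.

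We answer both questions for regular $C^k$ problems with no further structure.

* $G$ obeys the chain rule along all absolutely continuous paths, for all such problems, **if and only if $k\ge m-c-1$**.
* Every Lipschitz function on $(0,1)^n$ is the value function of such a problem **if and only if $m-c\ge kn+2$**.

For $n=1$ the two cases are complementary. Either the envelope theorem always holds, or the value function can be any Lipschitz function. Under the $C^1$ hypothesis of [23], the second case begins with three lower level variables.

The positive result does not follow from Sard's theorem. A path may run entirely inside the null set of degenerate parameters, and substituting a nonsmooth path into the constraints destroys their smoothness. In §2 we prove a Sard theorem along arbitrary paths, by applying Yomdin's estimate for polynomials repeatedly at a fixed spatial scale. In §3 we deduce the envelope theorem. In §4 we prove the second equivalence and the sharpness of the first, using singular maps of the type introduced by Whitney [22] and Kaufman [12]. In §5 we draw the consequences for condition (2). In §6 we treat problems with several levels and gradient methods.

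## 2. A SARD THEOREM ALONG PATHS

In this section we show that, along any path of parameters, a sufficiently smooth system of equations has a solvable linearization at almost all times. No rank condition of the usual kind is imposed: the condition on the kernel below is automatic when $k\ge m$.

**Theorem 2.1:** *Let $\Phi:O\to R^p$ be $C^k$ on an open set $O\subset R^n\times R^m$, and let $\gamma:(0,1)\to R^n$ be any map. For almost every $t$ at which $\gamma$ is differentiable,*

$$\nabla_x\Phi(\gamma(t),y)\,\gamma'(t)\in\operatorname{range}\nabla_y\Phi(\gamma(t),y)\tag{3}$$

*holds for all $y$ such that $\Phi(\gamma(t),y)=0$ and $\dim\ker\nabla_y\Phi(\gamma(t),y)\le k$.*

For $n=p=1$, $\gamma(t)=t$ and $\Phi=u(y)-x$, this is the theorem of Morse [16] on critical values. The proof needs two lemmas. The first is Yomdin's quantitative Sard theorem for polynomials ([24]; see also [26, Chapter 1]).

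**Lemma 2.1:** *There is an integer $N=N(q,k)$ with the following property. If $P$ is a polynomial of degree at most $k$ on $R^q$, $B$ is a ball of radius $\delta$ and $\eta>0$, then $P(\{z\in B:|\nabla P(z)|\le\eta\})$ is covered by $N$ intervals of length $\eta\delta$.*

**Lemma 2.2:** *Let $\varphi$ be a real $C^k$ function on an open subset of $R^n\times R^q$, where $0\le q\le k$, and let $\gamma:(0,1)\to R^n$ be any map. Let $T$ be the set of those $t$ at which $\gamma$ is differentiable and some $z_t$ satisfies*

$$\varphi(\gamma(t),z_t)=0,\qquad\nabla_z\varphi(\gamma(t),z_t)=0,\qquad\langle\nabla_x\varphi(\gamma(t),z_t),\gamma'(t)\rangle\ne0.$$

*Then $T$ has measure zero.*

*Proof:* **Step 1: localization.** For each $t\in T$ we can choose the following objects, all with rational data:

* a product $K=K_1\times K_2$ of closed cubes in the domain of $\varphi$ which contains $(\gamma(t),z_t)$;
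* a vector $e$ and a number $\varepsilon>0$ such that $|\gamma'(t)-e|<\varepsilon$, and $|\langle\nabla_x\varphi,e'\rangle|\ge\varepsilon$ on $K$ whenever $|e'-e|\le\varepsilon$;
* an interval $J\ni t$ such that $(\gamma(t')-\gamma(t))/(t'-t)$ is within $\varepsilon$ of $e$ for all $t'\in J\setminus\{t\}$.

There are countably many choices, so we may suppose that one choice serves for all $t\in T$. By the mean value theorem, for $t,t'\in T$ and $z\in K_2$,

$$|\gamma(t)-\gamma(t')|\le C|t-t'|,\qquad|\varphi(\gamma(t),z)-\varphi(\gamma(t'),z)|\ge\varepsilon|t-t'|.\tag{4}$$

The constants $C$ and $C_1$ in this proof depend only on $\varphi$, $k$ and the objects just chosen. If $q=0$, then (4) shows that $T$ has at most one point.

Let $q\ge1$. Divide $K_2$ into at most $C\delta^{-q}$ cubes $Q$ of diameter $\delta$, and put $T_Q=\{t\in T:z_t\in Q\}$. Let $\omega$ be a modulus of continuity on $K$ for the derivatives of $\varphi$ of order $k$, with $\omega(\delta)\ge\delta$. We claim that, for small $\delta$,

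$$T_Q\text{ is a union of at most }N^{k+1}\text{ sets of diameter at most }C\omega(\delta)\delta^k.\tag{5}$$

The outer measure of $T$ is then at most $C\omega(\delta)\delta^{k-q}$, which tends to zero. So it suffices to prove (5).

**Step 2: the case $k=1$.** For $t,t'\in T_Q$, (4) and the equations for $z_t$ and $z_{t'}$ give

$$\varepsilon|t-t'|\le|\varphi(\gamma(t),z_{t'})|=|\varphi(\gamma(t),z_{t'})-\varphi(\gamma(t),z_t)|\le C\omega(\delta)\delta .$$

**Step 3: the case $k\ge2$.** Let $A\subset T_Q$ be a nonempty set of diameter at most $\ell$. Fix $t_0\in A$ and put $z_0=z_{t_0}$. Let $P$ be the Taylor polynomial of degree $k$ of $\varphi(\gamma(t_0),\cdot)$ at $z_0$. For $t\in A$ put $\psi_t=\varphi(\gamma(t),\cdot)-P$. Since $\nabla_z\varphi$ is Lipschitz on $K$, (4) and Taylor's theorem give

$$|\nabla\psi_t|\le\eta:=C\big(\ell+\omega(\delta)\delta^{k-1}\big)\quad\text{on }Q.$$

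The function $P+\psi_t$ and its gradient vanish at $z_t$, and $P(z_0)=0$. Hence

$$|\nabla P(z_t)|\le\eta,\qquad|\varphi(\gamma(t),z_0)+P(z_t)|=|\psi_t(z_0)-\psi_t(z_t)|\le\eta\delta .$$

By Lemma 2.1, the numbers $\varphi(\gamma(t),z_0)$, $t\in A$, lie in $N$ intervals of length $3\eta\delta$. By (4), $A$ is therefore a union of $N$ sets of diameter at most

$$C_1\delta\,\ell+C_1\omega(\delta)\delta^k .$$

Let $C_1\delta\le1/2$. Start from $A=T_Q$ and $\ell=1$, and split each resulting set again, $k+1$ times in all. This gives $N^{k+1}$ sets of diameter at most $(C_1\delta)^{k+1}+2C_1\omega(\delta)\delta^k$. Since $\omega(\delta)\ge\delta$, (5) follows. ■

*Proof of Theorem 2.1:* Let $(t,y)$ satisfy the hypotheses but violate (3), and put $q=\dim\ker\nabla_y\Phi\le k$. Choose a nonsingular submatrix of $\nabla_y\Phi$ of order $m-q$. Accordingly write $y=(w,z)$ with $z\in R^q$, and $\Phi=(\Phi^1,\Phi^2)$ with $\nabla_w\Phi^1$ invertible. If $q=m$, then $w$ and $\Phi^1$ are absent.

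There are finitely many such splittings. For each of them, the implicit function theorem writes the set $\{\Phi^1=0,\ \det\nabla_w\Phi^1\neq0\}$ as a countable union of graphs $w=w(x,z)$ of $C^k$ maps on open sets. Fix these graphs in advance, take one through our point, and define $\varphi$ by

$$\Phi(x,w(x,z),z)=(0,\varphi(x,z)).$$

At our point $\varphi=0$. Also $\nabla_z\varphi=0$ there, because it is the Schur complement of $\nabla_w\Phi^1$ in the matrix $\nabla_y\Phi$ of rank $m-q$. Differentiation in $x$ gives

$$\nabla_x\Phi\,\gamma'(t)+\nabla_w\Phi\,\nabla_xw\,\gamma'(t)=(0,\nabla_x\varphi\,\gamma'(t)).$$

Since (3) fails, some component of $\nabla_x\varphi\,\gamma'(t)$ is nonzero. Thus $t$ lies in one of countably many null sets given by Lemma 2.2. ■

## 3. THE ENVELOPE THEOREM FOR THE LOWER LEVEL PROBLEM

In this section we apply Theorem 2.1 to the active constraints of $(P_x)$. For $A\subset\{1,\dots,d\}$ write $\Phi_A=(h,(g_i)_{i\in A})$. If $A$ is the active set at a point $y\in S(x)$ and $A\ne\emptyset$, then (R2) implies

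$$\dim\ker\nabla_y\Phi_A(x,y)\le m-c-1.\tag{6}$$

We shall use the following known facts.

**Proposition 3.1:** *Let the lower level problem be regular. Then $V$ is locally Lipschitz and (1) holds. For $y\in S(x)$, the set $G(x,y)$ is nonempty, compact and convex, and*

$$\limsup_{\delta\downarrow0}\frac{V(x+\delta e)-V(x)}{\delta}\le\max_{\xi\in G(x,y)}\langle\xi,e\rangle\qquad\forall e\in R^n.\tag{7}$$

*The map $G$ is locally bounded and has closed graph in $X\times R^n$.*

*Proof:* All but the last assertion are proved in [10]. By (R1) and the continuity of $V$, the map $S$ is locally bounded with closed graph. The multipliers are locally bounded too, since an unbounded sequence of them would, after normalization, contradict (R2) in the limit. The last assertion now follows from Carathéodory's theorem. ■

**Theorem 3.1:** [Envelope theorem]. *Let the lower level problem be regular, let $f$ be $C^1$, and let $g,h$ be $C^k$ with $k\ge m-c-1$. Then every absolutely continuous path $\gamma:[0,1]\to X$ satisfies, for almost every $t$,*

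$$\frac{d}{dt}V(\gamma(t))=\langle\xi,\gamma'(t)\rangle\qquad\forall\xi\in G(\gamma(t)).\tag{8}$$

*In particular, for any choice of solutions $y(t)\in S(\gamma(t))$ and associated multipliers $(\nu(t),\pi(t))$,*

$$V(\gamma(1))-V(\gamma(0))=\int_0^1\langle\nabla_xL(\gamma(t),y(t),\nu(t),\pi(t)),\gamma'(t)\rangle\,dt .$$

*Moreover, $G(x)=\partial V(x)=\{\nabla V(x)\}$ for almost every $x\in X$.*

*Proof:* The function $V\circ\gamma$ is absolutely continuous. Take $t\in(0,1)$ at which $\gamma$ and $V\circ\gamma$ are differentiable and the conclusion of Theorem 2.1 holds for every $\Phi_A$. Almost every $t$ qualifies.

Put $x=\gamma(t)$, $e=\gamma'(t)$ and $a=(V\circ\gamma)'(t)$. Since $V$ is locally Lipschitz, $V(x+\delta e)=V(x)+a\delta+o(\delta)$. Let $y\in S(x)$. Applying (7) to $e$ and $-e$ gives

$$\min_{\xi\in G(x,y)}\langle\xi,e\rangle\le a\le\max_{\xi\in G(x,y)}\langle\xi,e\rangle.\tag{9}$$

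Let $A$ be the active set at $(x,y)$. There is a vector $w$ with $\nabla_x\Phi_Ae+\nabla_y\Phi_Aw=0$. For $A=\emptyset$ this holds because $\nabla_yh$ is onto, and otherwise it follows from (6) and Theorem 2.1. For every multiplier we then have

$$\langle\nabla_xL,e\rangle=\langle\nabla_xL,e\rangle+\langle\nabla_yL,w\rangle=\langle\nabla_xf,e\rangle+\langle\nabla_yf,w\rangle .$$

The right side does not depend on the multiplier, so the two bounds in (9) coincide. As $y\in S(x)$ was arbitrary, (8) follows by taking convex combinations. Integration gives the second formula.

Let $B_i$ be the set of points where $V$ is differentiable and some $\xi\in G(x)$ has $\xi_i\ne\partial V/\partial x_i$. It is measurable because $G$ has closed graph. By (8), it meets each line parallel to the $i$th axis in a null set. The theorems of Fubini and Rademacher give $G(x)=\{\nabla V(x)\}$ almost everywhere, and (1) completes the proof. ■

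With one more derivative, a version holds for all stationary points and with no constraint qualification.

**Proposition 3.2:** *Let $f,g,h$ be $C^k$ with $k\ge m$, and let $(\gamma,v):(0,1)\to R^n\times R$ be any map. The following holds for almost every $t$ at which this map is differentiable. Suppose that $y\in\Gamma(\gamma(t))$ and $f(\gamma(t),y)=v(t)$. Suppose that $L_0=\lambda f+\langle\nu,h\rangle+\langle\pi,g\rangle$ satisfies $\nabla_yL_0=0$ at $(\gamma(t),y)$, with $\pi_i=0$ for inactive $i$. Then*

$$\lambda v'(t)=\langle\nabla_xL_0,\gamma'(t)\rangle .$$

*Proof:* Apply Theorem 2.1 to the maps $(f-v,\Phi_A)$ with parameter $(x,v)$, and take the scalar product of (3) with $(\lambda,\nu,\pi_A)$. ■

The next example shows that "almost every" cannot be omitted from Theorem 3.1, even for $C^\infty$ data. It also shows that $V$ need not be directionally differentiable.

**Example 3.1:** Let $W(x)=x\sin\log|x|$ and $u(z)=ze^{-1/z^2}$, both extended by $0$ at the origin. Then $W$ is $\sqrt2$-Lipschitz, $u$ is a bijection of $R$, and both $u$ and $W\circ u$ are $C^\infty$. Consider

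$$\min_{z,\tau}\ W(u(z))+2\tau\quad\text{s.t.}\quad-\tau\le x-u(z)\le\tau .$$

On the feasible set the objective is at least $W(x)+(2-\sqrt2)\tau$. Hence the problem is regular and $V=W$. At the origin $V$ has no one-sided derivative, $\partial V(0)=[-\sqrt2,\sqrt2]$ and $G(0)=[-2,2]$.

## 4. LIPSCHITZ FUNCTIONS AS VALUE FUNCTIONS

In this section $X=(0,1)^n$. We prove the following converse of the theorem of Gauvin and Dubeau.

**Theorem 4.1:** *Consider the regular lower level problems with $C^k$ data, $m$ variables, $c$ equality constraints and any finite number of inequality constraints. Every Lipschitz function on $X$ is the value function of such a problem if and only if*

$$m-c\ge kn+2 .$$

### 4.1 Sufficiency

Let $\Sigma_q$ be the set of sequences $b=(b_1,b_2,\dots)$ with $b_j\in\{0,1\}^q$.

**Lemma 4.1:** *Let $0<\theta<2^{-k}$. Let $\kappa:\Sigma_q\to R^p$ satisfy $|\kappa(b)-\kappa(b')|\le C\theta^j$ whenever $b$ and $b'$ agree in their first $j\ge0$ terms. Then there are $\alpha\in(k,k+1)$, a compact set $E\subset R^q$ and a map $u$ of $E$ onto $\kappa(\Sigma_q)$ such that*

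$$|u(z)-u(\bar z)|\le C'|z-\bar z|^\alpha\tag{10}$$

*for $z,\bar z\in E$. In particular, if $q>kp$, there is such a map onto $[0,1]^p$.*

*Proof:* Choose $\alpha\in(k,k+1)$ and $\lambda\in(0,1/2)$ with $\lambda^\alpha\ge\theta$. Put $z(b)=(1-\lambda)\sum_j\lambda^{j-1}b_j$. If $b$ and $b'$ first differ in term $j+1$, then $|z(b)-z(b')|\ge(1-2\lambda)\lambda^j$. So $E=z(\Sigma_q)$ and $u(z(b))=\kappa(b)$ have the required properties.

For the last assertion, list the bits of $b_1,b_2,\dots$ in order and distribute them cyclically among the binary expansions of $p$ numbers. This defines a map $\kappa$ onto $[0,1]^p$. The first $j$ terms of $b$ fix at least $\lfloor qj/p\rfloor$ digits of each coordinate, so we can take $\theta=2^{-q/p}<2^{-k}$. ■

**Lemma 4.2:** *Let $E\subset R^q$ be nonempty and compact, and let $k<\alpha<k+1$.*

*(a) A map $u$ satisfying (10) on $E$ has a $C^k$ extension to $R^q$ whose derivatives of orders $1,\dots,k$ vanish on $E$. With a larger constant, (10) holds for all $z\in R^q$ and $\bar z\in E$.*

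*(b) There is a $C^k$ function $\rho_E\ge\operatorname{dist}(\cdot,E)^\alpha$ which vanishes on $E$ together with its derivatives up to order $k$.*

*Proof:* For (a), apply Whitney's extension theorem for Hölder jets [21, Chapter VI, Theorem 4] to the jet $(u,0,\dots,0)$. The $k$th derivatives of the extension are Hölder continuous with exponent $\alpha-k$, so Taylor's theorem gives (10).

For (b), take a multiple of $\Delta^\alpha$, where $\Delta$ is the regularized distance to $E$ [21, Chapter VI, Theorem 2]. This function $\Delta$ is comparable to $\operatorname{dist}(\cdot,E)$ and smooth off $E$, and its derivatives of order $j$ are $O(\Delta^{1-j})$. Those of $\Delta^\alpha$ are therefore $O(\Delta^{\alpha-j})$. ■

**Proposition 4.1:** *Let $m-c\ge kn+2$, and let $W:X\to R$ satisfy $|W(x)-W(x')|\le\|x-x'\|_\infty$. Then there is a regular $C^k$ lower level problem with $m$ variables, $c$ equalities and $2n$ inequalities such that*

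$$V(x)=W(x),\qquad G(x,y)=\{\xi:\|\xi\|_1\le2\}\qquad\forall x\in X,\ y\in S(x).$$

*Its constraints, solutions and multipliers do not depend on $W$.*

*Proof:* We may take $c=0$, since we can add $c$ variables constrained to be zero. Extend $W$ to $R^n$ with the same Lipschitz constant. Put $q=m-1>kn$. Take a map $u$ of $E$ onto $[0,1]^n$ from Lemma 4.1, and extend it by Lemma 4.2.

The function $W\circ u$ also satisfies (10) on $E$. Let $w$ be the extension of its restriction to $E$ given by Lemma 4.2. Comparing $z$ with a nearest point of $E$, we obtain a constant $C$ with

$$|w(z)-W(u(z))|\le C\rho_E(z)\qquad\forall z\in R^q .$$

Consider the following problem in $y=(z,\tau)\in R^q\times R$:

$$\min\ w(z)+(C+1)\rho_E(z)+2\tau\quad\text{s.t.}\quad-\tau\le x_i-u_i(z)\le\tau,\quad i=1,\dots,n .$$

At a feasible point the objective is at least

$$W(u(z))+\rho_E(z)+2\tau\ \ge\ W(x)+\rho_E(z)+\tau .$$

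It equals $W(x)$ when $z\in E$, $u(z)=x$ and $\tau=0$, and such a $z$ exists. Hence (R1) holds, $V=W$ and

$$S(x)=\{(z,0):z\in E,\ u(z)=x\}.$$

The direction of increasing $\tau$ verifies (R2). At a solution all constraints are active and all gradients with respect to $z$ vanish. So the multipliers are exactly the nonnegative vectors $(\pi^+,\pi^-)$ whose entries sum to $2$, and $\nabla_xL=\pi^+-\pi^-$. ■

After scaling the objective, this proves sufficiency in Theorem 4.1.

**Corollary 4.1:** *For every $n$ and every $k<m-c-1$, there is a regular problem with $C^k$ data for which (8) fails at every point of a line segment and (1) is strict at every $x\in X$.*

*Proof:* Apply Proposition 4.1 with $W=0$ and the single parameter $x_1$. Take a segment parallel to the first axis. ■

**Remark 4.1:** Replacing $G$ by $\partial V$ does not repair the failure. One may take for $W$ a function of $x_1$ with $\partial W\equiv[-1,1]$, and typical 1-Lipschitz functions have this property [6].

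### 4.2 Necessity

We use Federer's form of Sard's theorem [9, 3.4.3]. For a $C^k$ map on a manifold of dimension $D>j$, the image of the set where the rank is at most $j$ has zero Hausdorff measure in dimension $j+(D-j)/k$.

**Proposition 4.2:** *Let the lower level problem be regular, with $g,h$ of class $C^k$. Let $1\le\ell\le n$ and $m-c\le k\ell+1$. Then*

$$X_\ell=\{x\in X:\dim G(x,y)\ge\ell\text{ for some }y\in S(x)\}$$

*is contained in a countable union of compact null sets.*

*Proof:* Take such a pair $(x,y)$, with active set $A$. The multiplier is not unique, so $A\ne\emptyset$. By (6), $q:=\dim\ker\nabla_y\Phi_A\le k\ell$.

Choose components $\Psi$ of $\Phi_A$ whose gradients at $(x,y)$ form a basis of the row space of $\nabla\Phi_A$. Then $(x,y)$ lies on the $C^k$ manifold

$$M_\Psi=\{\Psi=0,\ \nabla\Psi\text{ is onto}\},$$

and the tangent space there is $\ker\nabla\Phi_A$. Let $j$ be the rank at $(x,y)$ of the projection $M_\Psi\to R^n$. The kernel of its derivative has dimension $q$, so $\dim M_\Psi=j+q$. For $\xi,\xi'\in G(x,y)$, the vector $(\xi-\xi',0)$ lies in the row space of $\nabla\Phi_A$. Hence $j\le n-\ell$, and so $j+q/k\le n$.

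The subset of $M_\Psi$ on which the projection has rank at most $j$ is a countable union of compact sets. Its image is Lebesgue null. This follows from Federer's theorem if $q\ge1$, and from $\dim M_\Psi<n$ if $q=0$. Only finitely many pairs $(\Psi,j)$ occur. ■

The bound is sharp for each $\ell$, as one sees by applying Proposition 4.1 to the first $\ell$ parameters.

*Proof of necessity in Theorem 4.1:* Let $m-c\le kn+1$, and let $V$ be the value function of a regular $C^k$ problem. Compact null sets are nowhere dense, so $X_n$ is meager by Proposition 4.2. If $x\in X\setminus X_n$ and $y\in S(x)$, then $G(x,y)$ lies in a hyperplane. Let $e$ be a unit normal to it. Applying (7) to $\pm e$ gives

$$\limsup_{\delta\downarrow0}\frac{V(x+\delta e)+V(x-\delta e)-2V(x)}{\delta}\le0.\tag{11}$$

It remains to find a Lipschitz function that violates (11) for all unit vectors $e$ on a residual subset of $X$.

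Let $\mathcal L$ be the complete space of 1-Lipschitz functions on $[0,1]^n$, with the uniform metric. For $W\in\mathcal L$, let $U_j(W)$ be the open set of those $x\in X$ for which some positive $\delta<\min\{1/j,\operatorname{dist}(x,R^n\setminus X)\}$ satisfies

$$\min_{|e|=1}W(x+\delta e)>W(x)+\delta/2 .$$

Fix $j$ and a ball $B\subset X$ with center $\bar x$. The set of $W$ for which $U_j(W)$ meets $B$ is open in $\mathcal L$. It is also dense. Indeed,

$$\min\{W(x),\ W(\bar x)-\varepsilon+|x-\bar x|\}$$

belongs to $\mathcal L$, is within $\varepsilon$ of $W$, and equals its second term for $|x-\bar x|\le\varepsilon/2$.

Apply Baire's theorem over all $j$ and all rational balls. This gives a function $W$ for which every $U_j(W)$ is dense in $X$. On the residual set $\bigcap_jU_j(W)$, the upper limit in (11), formed with $W$, is at least $1$ for every unit vector $e$. Thus $W$ is not the value function of any of the problems considered. ■

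## 5. THE STRENGTH OF THE KUHN–TUCKER CONDITION

We now ask how far condition (2) separates stationary points of BLPP from other feasible points.

### 5.1 Sufficiently Smooth Data

**Theorem 5.1:** *Let the lower level problem be regular.*

*(a) If $g,h$ are $C^k$ with $k\ge m-c-1$, then $F$ is constant along every absolutely continuous path of Kuhn–Tucker points.*

*(b) If $F,f,g,h$ are $C^k$ with $k\ge(n+1)m$, then the values of $F$ at Kuhn–Tucker points form a set of measure zero.*

*Proof:* (a) Let $(x(t),y(t))$ be such a path. Take an interior time at which it is differentiable and (8) holds for $x(\cdot)$. Along the path the derivative of $h$ is zero. So is that of each active $g_i$, which has a maximum at this time. Since $f(x(t),y(t))=V(x(t))$, the derivative of $f$ is $\langle\xi,x'\rangle$ for every $\xi\in G(x)$. Taking the scalar product of (2) with $(x',y')$ shows that the derivative of $F$ is zero. This holds for almost every $t$.

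(b) As in [19] and [1], we work with several lower level solutions at once. Let $(\bar x,\bar y)$ be a Kuhn–Tucker point. For $y'\in S(\bar x)$ with active set $A$, put

$$H_{y'}(x,v,y)=(f(x,y)-v,\ \Phi_A(x,y)).$$

Let $Z(y')$ be the space of those $\zeta\in R^{n+1}$ for which $(\zeta,0)$ is in the row space of $\nabla H_{y'}(\bar x,V(\bar x),y')$. It contains $(\xi,-1)$ for each $\xi\in G(\bar x,y')$, so it is nonzero. The sum $Z$ of all these spaces contains $(\xi,-1)$ for each $\xi\in G(\bar x)$.

Start with $\bar y_0=\bar y$, and choose $\bar y_1,\dots,\bar y_I\in S(\bar x)$, each enlarging the sum, until $Z=\sum_iZ(\bar y_i)$. Then $I+1\le\dim Z\le n+1$. Consider the system

$$H_{\bar y_i}(x,v,y_i)=0,\qquad i=0,\dots,I,$$

at its solution $(\bar x,V(\bar x),\bar y_0,\dots,\bar y_I)$. The row space of its Jacobian contains $Z\times\{0\}$, so the rank is at least $I+1$. The row space also contains the gradient of $F(x,y_0)$. Indeed, by (2) this gradient is a combination of the rows of $\nabla H_{\bar y_0}$ and of $(\xi,-1,0)$.

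Select equations whose gradients form a basis of the row space. Where these gradients are independent, the equations define a $C^k$ manifold of dimension at most

$$n+1+(I+1)m-(I+1)\le(n+1)m .$$

The number $F(\bar x,\bar y)$ is a critical value of $F(x,y_0)$ on this manifold. Only finitely many such manifolds occur, and on each of them the critical values form a null set by Morse's theorem [16]. ■

### 5.2 Insufficiently Smooth Data

The bound in (a) is exact, and for $c=0$ the bound in (b) is within $n+1$ of the best possible.

**Proposition 5.1:** *There are regular problems with $C^k$ data for which*

*(a) $F$ is strictly monotone along a line segment of Kuhn–Tucker points, whenever $k<m-c-1$;*

*(b) the values of $F$ at Kuhn–Tucker points include $[0,1]$, whenever $k<(n+1)(m-c-1)$.*

*Proof:* Again we may take $c=0$. Put $q=m-1$. Suppose that $C_0,\dots,C_n\subset R$ are images of maps $\kappa$ as in Lemma 4.1. By Lemmas 4.1 and 4.2 and translation, there are disjoint compact sets $E_i\subset R^q$ and $C^k$ functions $u_i$ with $u_i(E_i)=C_i$ and $\nabla u_i=0$ on $E_i$.

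Let $\beta_i$ be smooth, equal to $1$ near $E_i$ and equal to $0$ near the other sets. Let $\rho\ge0$ be smooth, vanish exactly on $\bigcup_iE_i$, and tend to infinity at infinity. Take $X=R^n$, $F=x_1+\dots+x_n+u_0(z)$, and the lower level problem

$$\min_{z,\tau}\ \rho(z)+\tau\quad\text{s.t.}\quad-\tau\le\sum_{i=1}^n\beta_i(z)(x_i-u_i(z))\le\tau .$$

It is regular, $V=0$, and $(z,0)\in S(x)$ for all $z\in E_0$ and all $x$.

Let $x\in C_1\times\dots\times C_n$. For each $i\ge1$ there is a solution $(z,0)$ with $z\in E_i$. All gradients in $z$ vanish there, so the $i$th unit vector belongs to $G(x)$. Consequently (2) holds at $(x,z,0)$ for every $z\in E_0$, with

$$\mu=n,\qquad\xi=(1/n,\dots,1/n),\qquad r=(n,0).$$

The values of $F$ at these points fill $C_0+\dots+C_n$.

For (a), take $n=1$, $C_0=\{0\}$ and $C_1=[0,1]$. This is possible because $q>k$. Further leader variables can be added as dummies.

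For (b), put $\theta=2^{-q(n+1)}<2^{-k}$. Read each $b_j$ as an integer in $[0,2^q)$, and let $C_i$ be the image of $\kappa_i(b)=2^{qi}\sum_jb_j\theta^j$. Expansion in base $2^{q(n+1)}$ gives $C_0+\dots+C_n=[0,1]$. ■

With enough auxiliary variables, the hypotheses of Ye and Zhu can always be arranged, in such a way that their conclusion excludes no feasible point.

**Theorem 5.2:** *Let $\mathcal S\subset[0,1]^n\times[0,1]^p$ be any compact set that projects onto $[0,1]^n$. Let $X=(0,1)^n$ and $q>k(n+p)$. There is a regular $C^k$ lower level problem in the variables $(y,z,\tau)\in R^p\times R^q\times R$ such that*

*(a) for $x\in X$, the $y$-components of its solutions form the set $\{y:(x,y)\in\mathcal S\}$;*

*(b) for every $C^1$ objective $F(x,y)$, BLPP is partially calm at every local solution;*

*(c) for every such $F$, every feasible point of BLPP is a Kuhn–Tucker point.*

*Proof:* Take a map $u$ onto $[0,1]^{n+p}$ from Lemma 4.1, and replace its domain by $E=u^{-1}(\mathcal S)$. Extend $u$ from $E$ by Lemma 4.2, and consider

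$$\min_{y,z,\tau}\ \rho_E(z)+\tau\quad\text{s.t.}\quad-\tau\le(x,y)_i-u_i(z)\le\tau,\quad i=1,\dots,n+p .$$

This problem is regular and $V=0$ on $X$. Its solutions are given by $z\in E$, $\tau=0$ and $(x,y)=u(z)$. This proves (a).

Let $(x,y,z,\tau)$ satisfy the constraints and be close to a local solution of BLPP with value $F^*$. Let $\bar z\in E$ be nearest to $z$. Then $(u(\bar z),\bar z,0)$ is feasible for BLPP and is also close to that solution. By (10),

$$\|(x,y)-u(\bar z)\|_\infty\le\tau+C\rho_E(z)\le(1+C)(f-V).$$

Since $F$ is locally Lipschitz, a suitable constant $\mu$ gives $F(x,y)+\mu(f-V)\ge F(u(\bar z))\ge F^*$. This proves (b).

At a feasible point of BLPP all constraints are active and all gradients in $z$ vanish. Choose positive vectors $r^\pm$ with $r^+-r^-=-\nabla F(x,y)$, and let $\mu$ be the sum of their entries. Then (2) holds with $\xi=0$, which belongs to $G(x)$ by (1). ■

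**Remark 5.1:** Take $p=1$, $F=y$, and let $\mathcal S$ be the truncated epigraph of a lower semicontinuous function from $[0,1]^n$ to $[0,1]$. The leader then minimizes that function over $X$. So for each finite $k$, the phenomenon found in [3] persists under both the Mangasarian–Fromovitz condition and partial calmness. For $C^\infty$ data, property (c) is impossible, as Theorem 5.1(b) with $F=x_1$ shows.

## 6. PROBLEMS WITH SEVERAL LEVELS AND GRADIENT METHODS

Value functions often enter a further optimization problem as data. In this section we show that for $C^\infty$ data the envelope theorem survives any finite number of such steps. The following definition borrows the notion of a generating family from symplectic geometry.

**Definition 6.1:** Let $\phi$ be locally Lipschitz on an open set $X\subset R^n$. Let $D:X\rightrightarrows R^n$ be locally bounded, with closed graph and nonempty convex values. The pair $(\phi,D)$ is *smoothly generated* if there are countably many $C^\infty$ functions $\Lambda_j$, defined on open subsets of spaces $R^n\times R^{q_j}$, with the following property. For all $x\in X$ and $\xi\in D(x)$, some $j$ and $z$ satisfy

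$$\Lambda_j(x,z)=\phi(x),\qquad\nabla_z\Lambda_j(x,z)=0,\qquad\nabla_x\Lambda_j(x,z)=\xi.\tag{12}$$

**Proposition 6.1:** *Let $(\phi,D)$ be smoothly generated. Then the chain rule (8) holds with $(\phi,D)$ in place of $(V,G)$. Moreover $\partial\phi\subset D$, and $\{\phi(x):0\in D(x)\}$ has measure zero.*

*Proof:* For the chain rule, apply Lemma 2.2 to the functions $\Lambda_j(x,z)-v$ along the path $(\gamma,\phi\circ\gamma)$. As in the proof of Theorem 3.1, it follows that $D=\{\nabla\phi\}$ almost everywhere. The gradient formula [7, Theorem 2.5.1] then gives $\partial\phi\subset D$. Finally, if $0\in D(x)$, then $\phi(x)$ is a critical value of some $\Lambda_j$, and Sard's theorem applies. ■

**Theorem 6.1:** *The following pairs are smoothly generated.*

*(a) The pair $(\phi,\partial\phi)$, if $\phi$ is $C^\infty$, or if $\phi$ is locally Lipschitz and semialgebraic on $R^n$.*

*(b) The function $\psi(\phi_1,\dots,\phi_p)$ with the map*

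$$x\mapsto\operatorname{co}\Big\{\sum_ia_i\xi_i:\ a\in D_\psi(\phi_1(x),\dots,\phi_p(x)),\ \xi_i\in D_i(x)\Big\},$$

*if $(\psi,D_\psi)$ and the pairs $(\phi_i,D_i)$ are smoothly generated.*

*(c) The value function $V$ of $(P_x)$ with the map*

$$x\mapsto\operatorname{co}\Big\{\xi:\ (\xi,0)\in\Big(D_f+\sum_j\nu_jD_{h_j}+\sum_i\pi_iD_{g_i}\Big)(x,y),\ y\in S(x),\ \pi\ge0,\ \langle\pi,g\rangle=0\Big\}.$$

*Here the data need not be $C^1$. We assume that $(f,D_f)$, $(h_j,D_{h_j})$ and $(g_i,D_{g_i})$ are smoothly generated on $R^{n+m}$ and that (R1) holds. In place of (R2) we assume the following at each $y\in S(x)$: if $\pi\ge0$, $\langle\pi,g\rangle=0$ and $\sum_j\nu_jD_{h_j}+\sum_i\pi_iD_{g_i}$ meets $R^n\times\{0\}$, then $(\nu,\pi)=0$.*

*Proof:* First note that (12) passes to convex hulls. By Carathéodory's theorem it suffices to combine $n+1$ vectors. If they are generated by $\Lambda_0,\dots,\Lambda_n$, then their convex combinations are generated by

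$$\Lambda_0(x,z_0)+\sum_{i=1}^n\theta_i\big(\Lambda_i(x,z_i)-\Lambda_0(x,z_0)\big),$$

with auxiliary variables $(\theta,z_0,\dots,z_n)$. A similar device is used in [19]. Taking convex hulls of a locally bounded map also preserves closedness of its graph.

(a) For smooth $\phi$ take $\Lambda=\phi$. In the semialgebraic case, apply the projection formula of [2] to a $C^\infty$ Whitney stratification of the graph. It partitions $R^n$ into finitely many manifolds on which $\phi$ is smooth, and on each of them the tangential part of every $\xi\in\partial\phi(x)$ is the gradient of the restriction. Locally write such a manifold as $\{\Psi=0\}$, with $\Psi$ a submersion, and extend the restriction to a smooth function $\tilde\phi$. Take $\Lambda=\tilde\phi(x)+\langle z,\Psi(x)\rangle$. Countably many neighborhoods suffice.

(b) Local boundedness and closedness of the graph are immediate. For (12), use $\Lambda_\psi(\Lambda_1(x,z_1),\dots,\Lambda_p(x,z_p),z)$.

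(c) As in [23, Proposition 2.1], regard $(P_x)$ as a problem in $(x',y)$ with the extra constraint $x'-x=0$. By Proposition 6.1, the generalized gradients of the data are contained in the given maps. Hence this problem has no nonzero abnormal multiplier at any solution. By [7, Corollary 1 of Theorem 6.5.2], $V$ is locally Lipschitz. By the multiplier rule [7, Theorem 6.1.1], the map in (c) has nonempty values. Local boundedness and closedness of the graph follow as in Proposition 3.1.

For an active set $A$, take

$$\Lambda=\Lambda_f(x,y,z)+\sum_j\nu_j\Lambda_{h_j}(x,y,z_j')+\sum_{i\in A}\pi_i\Lambda_{g_i}(x,y,z_i''),$$

and regard every variable except $x$ as auxiliary. At the relevant point $\Lambda=V(x)$. The derivatives in $\nu$ and $\pi_A$ vanish because $\Phi_A=0$. Those in $z,z_j',z_i''$ vanish by (12). The gradient in $(x,y)$ is $(\xi,0)$. ■

The class thus contains all smooth functions and all locally Lipschitz semialgebraic functions. It is closed under composition, and under minimization and maximization subject to the assumptions in (c). For instance, it covers smooth semidefinite constraints written through the largest eigenvalue.

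**Corollary 6.1:** *Let $(\phi,D)$ be smoothly generated on $R^n$. Let $x_{j+1}\in x_j-\varepsilon_jD(x_j)$, where $\varepsilon_j>0$, $\sum\varepsilon_j=\infty$ and $\sum\varepsilon_j^2<\infty$. If $\{x_j\}$ is bounded, then $\phi(x_j)$ converges and every cluster point $x$ satisfies $0\in D(x)$.*

*Proof:* For a locally bounded, convex valued map $D$ with closed graph, [8, Theorem 3.2] gives this conclusion under two hypotheses. The first is that $\{\phi(x):0\in D(x)\}$ has empty interior. The second is that $\phi$ is nonincreasing and nonconstant along each solution of $x'\in-D(x)$ with $0\notin D(x(0))$.

Proposition 6.1 gives the first. Its chain rule with $\xi=-x'$ gives $(\phi\circ x)'=-|x'|^2$ almost everywhere, which implies the second. ■

**Example 6.1:** Consider the minmax problem $F=-f$ on $X=R^n$, with a regular $C^\infty$ lower level problem. Here $(\phi,D)=(-V,-G)$. At each step solve $(P_{x_j})$, take any solution and any multiplier, and put $x_{j+1}=x_j+\varepsilon_j\nabla_xL$. If the iterates are bounded, every cluster point $x$ has $0\in G(x)$. Then $(x,y)$ satisfies (2), with $\mu=1$, for every $y\in S(x)$.

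For a general $C^\infty$ objective $F$ and a fixed $\mu>0$, suppose that the problem with objective $F+\mu f$ is also regular. Denote its value function and multiplier map by $V_\mu$ and $G_\mu$. Then Corollary 6.1 applies to the penalized objective $V_\mu-\mu V$, with $D=G_\mu-\mu G$.

## 7. CONCLUSION AND FUTURE RESEARCH

For regular lower level problems, the reliability of the value function approach depends on the smoothness of the data relative to the number of the follower's variables. The envelope theorem holds for all problems, paths and multipliers exactly when $k\ge m-c-1$. Every Lipschitz function on the cube occurs as a value function exactly when $m-c\ge kn+2$. At any fixed finite smoothness, the Mangasarian–Fromovitz condition and partial calmness do not by themselves make the Kuhn–Tucker condition informative.

Two questions remain open. We have not found the exact threshold in Theorem 5.1(b); for $c=0$ it lies between $(n+1)(m-1)$ and $(n+1)m$. We also have no intrinsic description of the value functions of regular $C^\infty$ problems. By Theorem 3.1 and Example 3.1, they are strictly differentiable almost everywhere but need not be directionally differentiable.
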